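# Expected Accuracy in Crowd Entity Resolution: A Short Hardness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of computing the expected $F_1$ accuracy of an Entity Resolution (ER) result when record pairs match independently and the gold standard is the transitive closure of the matches. Whang, Lofgren, and Garcia-Molina proved that this problem is #P-hard by solving a linear system built from quadratically many expected accuracies. We give a shorter proof that uses two. Their difference, scaled and rounded down, is the number of minimum $s$–$t$ cuts of a given connected graph. The proof applies even when the ER result contains a single pair of records.

## I. INTRODUCTION

Entity Resolution (ER) groups the records of a dataset according to the entity they describe. When the correct grouping is unknown, an ER result can be scored by its expected accuracy against a random gold standard. Whang, Lofgren, and Garcia-Molina [1] use this score to decide which records a human should compare. Their main theorem [1, Proposition 3.1] states that, when matches are closed transitively, the score is #P-hard to compute.

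The difficulty in proving the theorem is that the denominator of $F_1$ is random, since it depends on the sizes of all the gold standard clusters. The proof in [1] recovers the whole distribution of this denominator. It pads an $n$-record instance in $\binom n2$ ways, obtains one linear equation from each, and shows that the system is invertible by reducing it modulo a suitable prime.

In this paper we arrange for the denominator to be constant in the worlds that matter. Suppose that the ER result matches only the records $s$ and $t$, and that a human confirms this match. In a world where $s$ and $t$ were already connected, the answer changes nothing. If the candidate matches form a connected graph and are all nearly certain, then the remaining worlds are dominated by those that lack exactly a minimum $s$–$t$ cut. In each such world the answer joins *all* the records into one cluster. Hence every minimum cut contributes the same gain in accuracy, and the total gain counts the minimum cuts.

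The paper makes two contributions.

- We prove the theorem of [1] with two evaluations of the expected accuracy, for an ER result with a single pair (Section III). The proof uses no padding, interpolation, or number theory.
- As a supplement, we adapt the proof to instances in which every nonzero match probability equals a fixed rational $q\in(0,1)$ (Section IV).

## II. PRELIMINARIES

### A. Expected Accuracy

We use the model of [1]. A *match probability graph* $P$ assigns a rational probability $P(a,b)$, written in binary, to each unordered pair $a-b$ of distinct records. A random *possible world* $W$ contains each pair independently with its probability. The gold standard is the transitive closure $\overline W$, that is, the set of pairs of distinct records joined by a path in $W$.

An *ER result* $O$ is a set of pairs. Its accuracy is its $F_1$ score against $\overline W$:

$$Acc(O,W)=\frac{2\,|O\cap \overline W|}{|O|+|\overline W|}\in[0,1].$$

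The *expected accuracy* is $E[Acc(O,W)]$. We only need $O=\{s-t\}$. This set is nonempty and transitively closed: it places $s$ and $t$ in one cluster and leaves every other record alone. As in [1], hardness refers to polynomial-time Turing reductions.

### B. Minimum Cuts

Let $G$ be an undirected graph, possibly with parallel edges, and let $s\ne t$ be two of its vertices. A *cut* is a set of edges whose deletion leaves no path from $s$ to $t$. A *minimum cut* is a cut with the fewest edges. Its size can be found in polynomial time by maximum flow. We reduce from the following classical problem.

**Fact 2.1** (Provan and Ball [2]). *Given $G$, $s$, and $t$, counting the minimum cuts is #P-hard.*

We may assume that $G$ is connected. If $s$ and $t$ lie in different components, the count is 1. Otherwise we can discard the components that do not contain them.

## III. HARDNESS OF EXPECTED ACCURACY

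To illustrate the reduction, let $G$ be the path $s-a-t$, let both of its edges have probability $p$, and let $O=\{s-t\}$. Consider adding the pair $s-t$ to a possible world. If both edges are present, the accuracy does not change. If exactly one is missing, the accuracy rises from 0 to $1/2$. If both are missing, it rises from 0 to 1. The expected gain is therefore

$$2\times p(1-p)\times\tfrac12+(1-p)^2.$$

The leading factor 2 is the number of minimum cuts, and the last term is comparatively small when $p$ is close to 1. We now carry out the same calculation in general.

**Proposition 3.1.** *Computing $E[Acc(O,W)]$ under transitive closure, given a match probability graph $P$ and an ER result $O$, is #P-hard. This holds even when $|O|=1$.*

*Proof:* Let $G$ be a connected graph with $n$ vertices and $m$ edges. Let $k$ be the size of its minimum cuts and $K$ their number. Set

$$N=1+\binom n2,\qquad M=2^mN,\qquad p=\frac{M}{M+1}.$$

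Take the vertices as the records and let $O=\{s-t\}$. Form $W$ by keeping each edge of $G$ independently with probability $p$. This is a random world of the graph $P$ in which a pair joined by $j\ge0$ edges has probability $1-(1-p)^j$. Let $P^+$ be $P$ with the probability of $s-t$ changed to 1. Then $W^+=W\cup\{s-t\}$ is a random world of $P^+$.

Let $\Delta$ be the expected accuracy of $O$ for $P^+$ minus that for $P$. The set of deleted edges equals a given set $D$ with probability $p^{m-|D|}(1-p)^{|D|}=p^mM^{-|D|}$. Writing $g(D)=Acc(O,W^+)-Acc(O,W)$ for the resulting gain, we have

$$\Delta=p^m\sum_{D}M^{-|D|}\,g(D).\tag{1}$$

There are three cases.

1. *$D$ is not a cut.* Then $W$ already connects $s$ and $t$, so $W$ and $W^+$ have the same transitive closure. Hence $g(D)=0$.

2. *$D$ is a minimum cut.* Then $Acc(O,W)=0$. Restoring any one edge of $D$ creates a path from $s$ to $t$, so $W$ connects one end of that edge to $s$ and the other end to $t$. Thus $W^+$ connects the two ends of every edge of $G$. Since $G$ is connected, the closure of $W^+$ contains all $\binom n2$ pairs. Hence $g(D)=2/N$.

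3. *$D$ is a cut with at least $k+1$ edges.* Again $Acc(O,W)=0$, so $0\le g(D)\le1$.

At most $2^m$ sets fall under Case 3, so (1) gives

$$0\;\le\;\frac{M^k\Delta}{p^m}-\frac{2K}{N}\;\le\;\frac{2^m}{M}=\frac1N .$$

Multiplying by $N/2$, we obtain

$$K=\left\lfloor\frac{N M^k\Delta}{2p^m}\right\rfloor .$$

All of these numbers have polynomially many bits. Thus two expected accuracies determine $K$ in polynomial time, and Fact 2.1 completes the proof. ∎

## IV. FIXED MATCH PROBABILITIES

The theorem of [1] is now proved in full. The reduction used probabilities close to 1, and one may ask whether the hardness depends on them. The standard device of replacing edges by parallel paths shows that it does not.

**Proposition 4.1.** *For every fixed rational $q\in(0,1)$, Proposition 3.1 still holds when all match probabilities belong to $\{0,q\}$.*

*Proof:* Replace each edge $u-v$ of $G$ by $r$ paths $u-x-v$, each with its own new middle record $x$. Give the pairs on these paths probability $q$ and all other pairs probability 0. Call an edge of $G$ *deleted* if none of its paths lies entirely in $W$. Edges are then kept independently with probability $p=1-(1-q^2)^r$. Set

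$$M=\frac p{1-p},\qquad N=1+\binom{n+mr}2,$$

and take the least $r\ge1$ for which $M\ge2^mN$. Since $M$ grows exponentially in $r$ and $n\le m+1$, we have $r=O(m)$.

Let $O=\{s-t\}$ and $\Delta=E[Acc(O,W^+)-Acc(O,W)]$ as before. Raising $P(s,t)$ from 0 to $q$ raises the expected accuracy by $q\Delta$, so two permitted instances determine $\Delta$. Equation (1) holds with $g(D)$ the expected gain conditional on the deleted set $D$. Cases 1 and 3 are unchanged.

In Case 2, $W^+$ connects all $n$ original records together with the $Z$ middle records that have an edge in $W$. The other records are isolated. Hence

$$g(D)=E\left[\frac{2}{1+\binom{n+Z}{2}}\;\middle|\;D\right]\ge\frac2N .$$

A middle record has zero, one, or two edges with probabilities $(1-q)^2$, $2q(1-q)$, and $q^2$. Let $f(z)=(1-q)^2+2q(1-q)z$. By independence over the $k$ deleted edges and the $m-k$ kept edges,

$$E[z^Z\mid D]=\left(\frac{f(z)^r}{1-p}\right)^{k}\left(\frac{(f(z)+q^2z)^r-f(z)^r}{p}\right)^{m-k}.$$

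This polynomial is the same for every minimum cut and can be expanded in polynomial time. Thus all minimum cuts have the same gain $c\ge2/N$, and we can compute $c$. Now (1) gives $0\le M^k\Delta/p^m-cK\le1/N\le c/2$, so $K=\lfloor M^k\Delta/(c\,p^m)\rfloor$. ∎

## V. RELATED WORK

The model and the hardness theorem are due to Whang, Lofgren, and Garcia-Molina [1], whose proof is the only earlier one we know. It starts from the hardness of computing the probability that a random subgraph is connected. Provan and Ball [2] derive that result from Fact 2.1, using interpolation and a comparison of $G$ with the graph in which $s$ and $t$ are identified. Our comparison of $P$ with $P^+$ borrows this cancellation and applies it directly to $F_1$. We therefore start from an earlier result in the same chain of reductions, and we bypass both the interpolation in [2] and the linear system in [1].

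The closest technique is that of Goldberg and Jerrum [3, Section 3]. To prove that the sign of the Tutte polynomial is hard to compute, they give every edge a large weight so that minimum cuts dominate, add an edge between $s$ and $t$, and tune its weight by binary search. Our reduction uses the same large weights and the same extra edge. What we add is the observation that, for the ER result $\{s-t\}$, the gain in $F_1$ is identical on all minimum cuts, whatever the sizes of their two sides.

Related ideas appear elsewhere in the study of random subgraphs. Reference [4] uses minimum cuts and probabilities near 1 in a hardness proof for two-terminal unreliability. Reference [5] adds an edge between $s$ and $t$ to show that the expected number of components is hard to compute. Reference [6] proves that the expected Jaccard distance between a given set and a random cascade is #P-hard to compute. In comparison, our score concerns the pairs of records in all the components of an undirected graph.

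## VI. CONCLUSION

We have given a short proof that expected $F_1$ accuracy under transitive closure is #P-hard to compute. On a connected graph of nearly certain matches, the gain from confirming one pair reveals the number of minimum cuts between its two records. The problem is hard even for an ER result with one pair, and it remains so when all nonzero probabilities equal a fixed rational in $(0,1)$.
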